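# Causal Identification for Gaussian Functional Data with Hidden Confounders and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we determine which causal effects can be learned from multivariate Gaussian functional data when the graph is unknown and may contain hidden confounders and feedback loops. We work with linear structural equations under one local condition: at each node, the range of the error covariance operator meets the incoming signals only at zero. The condition survives the hiding of nodes, and holds for almost every choice of Hilbert–Schmidt operators on any graph. Under it, a function-on-function regression operator exists only if the regression is unconfounded. More generally, every bounded solution of a recursive system of instrumental equations is a causal effect. For almost every model this rule is complete: any effect that it does not deliver takes a continuum of values over the models that satisfy the condition and have the same law. We give an equivalent graphical criterion, a population algorithm with polynomially many steps, and a consistent estimator.

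**Keywords:** Causal identification, feedback, functional regression, hidden confounding, instrumental variable, operator range.

## 1. Introduction

In this article, we ask what the joint law of $p$ Gaussian random functions reveals about interventions on them. Time-course protein levels and brain signals are usually collected with this question in mind. Such systems contain feedback, and only some of their components are recorded. We therefore allow both directed cycles and hidden common causes, and we do not assume that the graph is known.

Consider the equations $X=BX+\epsilon$, where hidden causes make the components of $\epsilon$ correlated. For Gaussian random variables, nothing can be learned in this generality. Any $B$ with $I-B$ invertible reproduces the covariance $\Sigma$ of $X$, once $\epsilon$ is given the covariance $(I-B)\Sigma(I-B)^*$. In particular, every regression can be fitted, whether or not it is causal.

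For random functions, the normal equations of a regression need not have a bounded solution. Lee, Li and Li (2024, Assumption 3) assume that they always do, and estimate the Markov equivalence class of a functional directed acyclic graph (DAG) under faithfulness. Their Section 7.2 defines interventions on functions and leaves their study for later work. We drop the assumption, and show that the pattern of solvable and unsolvable equations identifies causal effects.

We impose one condition, called *transversality*, which holds for almost every model (Theorem 1). Our main results are as follows.

1. **Soundness.** Regress each function on some earlier ones, using the earlier residuals as instruments. Whenever the equations have bounded solutions, those solutions are causal effects, whatever the true graph (Theorem 2).
2. **Completeness.** For almost every model there is a unique system of such residuals with the fewest correlated pairs. An effect is identifiable if and only if its instrumental equation with these residuals has a bounded solution (Theorem 3).
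3. **Estimation.** The residuals can be found from $\Sigma$ with at most $p^4$ solvability checks (Proposition 2). Given a norm bound, a sample consistently decides identifiability and estimates the identifiable effects (Theorem 4).

The main difficulty lies in completeness. Competing models with the same law are easy to write down, but they must be transversal as well. Transversality is not an open condition, and dimension counting is unavailable. We construct the competitors from random operators whose ranges avoid a prescribed operator range, placed on a pattern given by a fixed point on the graph.

Earlier work on directed functional graphs identifies directions through nonlinearity (Lee and Li, 2022), non-Gaussianity (Zhou et al., 2023; Yang et al., 2024), or an ordering of conditional covariance norms (Li and Tan, 2026). Roy, Wong and Ni (2023) allow disjoint cycles with non-Gaussian errors. All of these exclude hidden confounders. Li et al. (2026) treat a confounded functional exposure, with the exposure, outcome and candidate instruments specified in advance. To our knowledge, no identification theory exists for functional data with an unknown graph and hidden confounders.

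For random variables and a known graph, identification is studied by Shpitser and Pearl (2006), Foygel, Draisma and Drton (2012), and Tramontano, Drton and Etesami (2024). Residuals serve as instruments in the auxiliary variables of Chen, Pearl and Bareinboim (2016). The work closest to ours is Wang and Drton (2023), who use such instruments to learn bow-free acyclic graphs from non-Gaussian data, and describe their output on acyclic graphs with bows. Our recursive equations are the operator form of theirs. They certify an equation by higher moments, which carry no additional information for Gaussian data. We certify it by its solvability, allow cycles, and prove that nothing further is identifiable in our class.

We also draw on two older ideas. Janzing, Hoyer and Schölkopf (2010) and Janzing and Schölkopf (2018) showed that second moments carry causal information in high dimensions when the mechanism is generically oriented. That dense operator ranges can intersect trivially goes back to von Neumann (see Fillmore and Williams, 1971).

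Section 2 sets up the model, and Section 3 gives the identification theory. Sections 4 and 5 treat estimation and its asymptotics, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2. Structural equations with confounding and feedback

### 2.1 Model and causal effects

Let $V=\{1,\dots,p\}$, and let $H_1,\dots,H_p$ be infinite-dimensional separable real Hilbert spaces. Write $H_S=\bigoplus_{j\in S}H_j$ and $H=H_V$. Subscripts denote blocks of vectors and operators, and a member of $H_S$ is extended by zero when needed. For operators, $\|\cdot\|$ is the operator norm. The observed functions satisfy

$$X_j=\sum_{i\ne j}B_{ji}X_i+\epsilon_j,\qquad j\in V. \tag{1}$$

**Assumption 1** *The operator $B=(B_{ji})$ is Hilbert–Schmidt with $B_{jj}=0$, and every principal submatrix of $A=I-B$ is invertible. The error $\epsilon$ is a zero-mean Gaussian element of $H$ with covariance operator $\Lambda$.*

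We call such a pair $(B,\Lambda)$ a *model*. Invertibility says that the system has a unique solution under every intervention, and is automatic in the absence of cycles. Put $T=A^{-1}$, so that $X$ has covariance $\Sigma=T\Lambda T^*$. By the Schur complement formula, every principal submatrix of $T$ is invertible.

The graph of the model has an edge $i\to j$ if $B_{ji}\neq0$, and an edge $i\leftrightarrow j$ if $i\ne j$ and $\Lambda_{ij}\ne0$. A pair joined by both kinds of edge is a *bow*. Let $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ be the parents and children of $j$, and let $\mathrm{sib}(j)=\{j\}\cup\{i:i\leftrightarrow j\}$. These extend to sets by taking unions.

Let $j\notin S$ and $R=V\setminus S$. The intervention $\mathrm{do}(X_S=x)$ replaces the equations indexed by $S$. It gives node $j$ the value $C_{jS}x+\eta_{j|S}$, where

$$C_{jS}=(A_{RR}^{-1}B_{RS})_j=T_{jS}T_{SS}^{-1},\qquad \eta_{j|S}=(A_{RR}^{-1}\epsilon_R)_j=X_j-C_{jS}X_S. \tag{2}$$

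We call $C_{jS}$ the *causal effect* of $X_S$ on $X_j$, and $\eta_{j|S}$ a *causal residual* of $j$. In particular $\eta_{j|\emptyset}=X_j$. The last expression in (2) involves the unperturbed $X$, so $C_{jS}$ and $\Sigma$ determine the whole interventional law of $X_j$.

### 2.2 Transversality

**Assumption 2 (Transversality)** *For all $j\in V$ and $g,y\in H$, the equation $(\Lambda g+By)_j=0$ implies $g_j=0$.*

Equivalently, $\Lambda_{jj}$ is injective, and its range meets $\sum_{i\ne j}\{\mathrm{ran}(B_{ji})+\mathrm{ran}(\Lambda_{ji})\}$ only at zero. The condition concerns one equation at a time, and places no restriction on the graph. It has no useful finite-dimensional version, since an injective matrix $\Lambda_{jj}$ is onto.

**Example 1** Let $H_j=L^2[0,1]$ and $\epsilon_j=\xi_j+\zeta_j$. The $\xi_j$ have an injective covariance $K$, and are independent of each other and of the confounding term $\zeta$. Suppose that all $\zeta_j$ and $B_{ji}$ take values in a closed subspace $\mathcal U$ with $\mathcal U\cap\mathrm{ran}(K)=\{0\}$. Then Assumption 2 holds. There are two simple instances.

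(a) The $\xi_j$ are Brownian motions, and $\mathcal U$ consists of the step functions on a fixed finite partition. Here every member of $\mathrm{ran}(K)$ is continuous and vanishes at $0$.

(b) The kernel of $K$ is $e^{-(s-t)^2}$, and $\mathcal U$ consists of the functions vanishing on an initial interval, so that all influences act after a delay. Here every member of $\mathrm{ran}(K)$ is analytic.

For completeness we use a stronger property of the true model.

**Definition 1** *A model is strongly transversal if, for all $j\in V$ and $g,y\in H$:*

*(a) $(\Lambda g+By)_j=0$ implies $g_{\mathrm{sib}(j)}=0$ and $y_{\mathrm{pa}(j)}=0$;*

*(b) $(B^*g)_j=0$ implies $g_{\mathrm{ch}(j)}=0$.*

If only the nodes in $O\subset V$ are recorded, we can eliminate the other functions from (1) and solve each remaining equation for its own function. This gives the *marginal model* on $O$.

We use the standard meaning of "almost every" in infinite dimensions. A Borel subset $\mathcal G$ of a separable Banach space is *prevalent* if some random element $W$ satisfies $P(b+W\in\mathcal G)=1$ for every $b$. Prevalent sets are dense and are closed under countable intersection (Hunt, Sauer and Yorke, 1992).

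**Theorem 1** *(i) Marginalization preserves the causal effects among the recorded nodes. It also preserves transversality and strong transversality.*

*(ii) Fix a directed graph, possibly cyclic, and independent Gaussian errors with injective covariances. In the space of Hilbert–Schmidt operators $B$ supported on the graph, there is a prevalent dense $G_\delta$ set on which every model is strongly transversal. The same holds for the parametrization $B=\Lambda^{1/2}\tilde B$ with $\tilde B$ Hilbert–Schmidt.*

Thus almost every functional network is strongly transversal, and remains so when any of its nodes are hidden. In the second parametrization, the Feldman–Hájek theorem shows that the laws of $X$ and $\epsilon$ are mutually absolutely continuous. The phenomenon therefore does not depend on any signal being transmitted without noise.

**Definition 2** *The effect $C_{jS}$ is identifiable if it takes the same value in all transversal models with covariance $\Sigma$, whatever their graphs.*

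By Theorem 1(i), allowing the competing models to have additional hidden nodes would change nothing.

## 3. Identification

### 3.1 Soundness

The next definition refers only to the law of $X$.

**Definition 3** *A recursive fit consists of the parent sets $P_i$ of a DAG on $V$ and bounded operators $D_i:H_{P_i}\to H_i$, such that the residuals $r_i=X_i-D_iX_{P_i}$ satisfy $\mathrm{cov}(r_i,r_k)=0$ for all $k\in P_i$. A certificate for $(j,S)$ is a recursive fit together with a bounded operator $D:H_S\to H_j$ satisfying*

$$\mathrm{cov}(X_j-DX_S,\;r_i)=0\qquad\text{for all } i\in S. \tag{3}$$

A recursive fit always exists, since all the $P_i$ may be empty. Residuals of nonadjacent nodes may be correlated.

**Theorem 2** *Suppose Assumptions 1 and 2 hold. In every recursive fit, $D_i=C_{iP_i}$ for all $i$. In every certificate for $(j,S)$, $D=C_{jS}$. Hence an effect that has a certificate is identifiable.*

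With the empty fit, (3) is the normal equation of a regression. By Douglas (1966), it has a bounded solution exactly when $\mathrm{ran}(\Sigma_{Sj})\subseteq\mathrm{ran}(\Sigma_{SS})$. This gives the following consequence.

**Corollary 1** *Under Assumptions 1 and 2, $\mathrm{ran}(\Sigma_{Sj})\subseteq\mathrm{ran}(\Sigma_{SS})$ if and only if $\eta_{j|S}$ is independent of $X_S$. In that case, the conditional law of $X_j$ given $X_S=x$ is its law under $\mathrm{do}(X_S=x)$.*

So the absence of confounding and of reverse causation, which must ordinarily be assumed, becomes a property of the observed covariance.

### 3.2 Completeness

Let $\mathrm{an}_S(j)$ consist of $j$ and all nodes with a directed path to $j$ that avoids $S$. For $Z\subseteq V$, put $\partial Z=\mathrm{pa}(Z)\setminus Z$. Two sets *touch* if they intersect or are joined by a bidirected edge.

Given a family of sets $(F_i)_{i\in V}$, call $Z$ *closed* for the family if no $F_i$ with $i\in\partial Z$ touches $Z$. The set $V$ is closed, and so is any intersection of closed sets. We may therefore define

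$$F_j^0=\mathrm{an}_\emptyset(j),\qquad F_j^{t+1}=\text{the smallest set containing } j \text{ that is closed for }(F_i^t)_{i\in V}. \tag{4}$$

**Proposition 1** *Under Assumption 1, the sets $F_j^t$ decrease, and reach a limit $F_j$ in at most $p-1$ steps. Moreover $F_j=\mathrm{an}_{\partial F_j}(j)$, and the sets $P_j=\partial F_j$ with the operators $C_{jP_j}$ form a recursive fit.*

We call this the *canonical fit*. It is acyclic even when the true graph is not. The following is our main result.

**Theorem 3** *Suppose the model is strongly transversal.*

*(i) Any two nodes whose canonical residuals are correlated have correlated residuals in every recursive fit. A fit with no other correlated pairs has the canonical residuals. In particular, $\Sigma$ determines these residuals.*

*(ii) For $j\notin S$, the following are equivalent:*

- *(a) $C_{jS}$ is identifiable;*
- *(b) equation (3), with the canonical residuals, has a bounded solution;*
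- *(c) $\mathrm{an}_S(j)$ touches no $F_i$ with $i\in S$.*

*When these hold, the solution in (b) is $C_{jS}$. When they fail, $C_{jS}$ takes a continuum of values over the transversal models with the same law.*

Part (ii) covers every joint intervention on every mixed graph. Condition (b) is stated in terms of the law alone, and condition (c) in terms of the graph alone.

**Corollary 2** *If a strongly transversal model is acyclic and has no bows, its canonical fit is the model itself. Within this class, $\Sigma$ determines $B$, $\Lambda$ and the graph.*

**Example 2** Consider $1\to2\rightleftarrows3\to4$ with $1\leftrightarrow4$. Two steps of (4) give $F_1=\{1\}$, $F_2=F_3=\{2,3\}$ and $F_4=\{4\}$. The effects of $X_1$ on $X_2$ and on $X_3$ are obtained by regression, despite the loop. No regression of $X_4$ on a nonempty set of the other functions has a bounded operator. Nevertheless, the effect of $X_3$ on $X_4$ is identified, with the residual of $X_3$ on $X_1$ as instrument. The effects of $X_2$ on $X_3$ and of $X_1$ on $X_4$ are not identifiable.

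## 4. Estimation

### 4.1 Population-level algorithm

The canonical residuals can be found without searching over graphs or subsets. Each check below asks whether one linear operator equation has a bounded solution, which is a range inclusion.

**Algorithm 1** Start with $r_i=X_i$ for all $i$, and repeat the following round $p-1$ times.

1. For each $j$, start with $S_j=V\setminus\{j\}$. While there is an $i\in S_j$ for which no bounded $D$ satisfies $\mathrm{cov}(X_j-DX_{S_j},r_i)=0$, remove one such $i$ from $S_j$.
2. For each $j$, solve (3) with $S=S_j$, and call the solution $D_j$.
3. Replace all the $r_j$ simultaneously by $X_j-D_jX_{S_j}$.

**Proposition 2** *If the model is strongly transversal, the solutions in Step 2 exist and are unique. Algorithm 1 returns the canonical residuals after at most $p^4$ checks.*

### 4.2 Sample certificates

Let $X^1,\dots,X^n$ be independent copies of $X$. Put $\hat\Sigma=n^{-1}\sum_kX^k\otimes X^k$ and $\rho_n=n^{-1/2}\log n$. Since $\hat\Sigma$ has finite rank, boundedness must be quantified, and we fix a bound $L>0$.

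A *sample certificate* for $(j,S)$ consists of a DAG and operators $\hat D_i,\hat D$ as in Definition 3, with two changes. All operators have norm at most $L$. Each covariance required to vanish is computed from $\hat\Sigma$, and need only have norm at most $\rho_n$. This relaxation is in the spirit of the Dantzig selector (Candès and Tao, 2007).

If a sample certificate exists, we declare the effect identifiable and estimate it by any resulting $\hat D$.

## 5. Asymptotic theory

We measure the strength of transversality by

$$\psi(\delta)=\max_j\ \sup\big\{\|\Lambda_{jj}^{1/2}g_j\|+\|B_{jV}^*g_j\|:\ \|g\|\le1,\ \|y\|\le 1,\ \|(\Lambda g+By)_j\|\le\delta\big\}.$$

**Theorem 4** *Suppose Assumptions 1 and 2 hold. Then $\psi(\delta)\to0$ as $\delta\to0$. There is a constant $c$, depending only on the model and $L$, such that the following hold almost surely for all large $n$.*

*(i) Put $\delta_{n,0}=0$ and $\delta_{n,k+1}=c\,\psi(\rho_n+\delta_{n,k})$. Every sample certificate for $(j,S)$ satisfies*

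$$\|(\hat D-C_{jS})\Sigma_{SS}^{1/2}\|\le\delta_{n,d},$$

*where $d\le p$ is the number of nodes on a longest directed path of its DAG. The bound tends to zero. It is $O(\rho_n^{\alpha^d})$ if $\psi(\delta)=O(\delta^\alpha)$ with $0<\alpha\le1$.*

*(ii) A sample certificate for $(j,S)$ exists if and only if there is a certificate whose operators have norm at most $L$.*

Part (i) holds for any $L$, so a poor choice of $L$ can lose an effect but cannot produce an inconsistent estimate. If the model is strongly transversal and $L$ bounds the norms of its causal effects, then part (ii) and Theorem 3 show that identifiability is eventually decided correctly. Polynomial rates do occur.

**Proposition 3** *In Example 1(a), $\psi(\delta)=O(\delta^{1/6})$.*

## 6. Discussions

### 6.1 Relation to the functional DAG model

In a transversal model, suppose the regression of $X_j$ on $X_i$ has a bounded operator. Its residual is uncorrelated with $X_i$, so $D=0$ gives a certificate for $(i,\{j\})$. If the reverse regression also has a bounded operator, that operator must be zero by Theorem 2. Thus dependent functions can be regressed on each other in at most one direction.

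The assumption of Lee, Li and Li (2024) that all regression operators exist therefore describes a different regime. There, random functions behave like Gaussian vectors, and only an equivalence class can be learned.

### 6.2 Scope

Transversality is a substantive assumption, and "almost every" refers to the parameter spaces in Theorem 1. It fails, for example, with Brownian errors and an edge operator of rank at least three whose outputs are twice continuously differentiable. It also fails for dependent curves that have been reduced to a fixed finite basis.

Completeness is relative to Assumption 2. Further restrictions on the competing models, such as faithfulness, strong transversality or a known exclusion restriction, may identify further effects.

Finally, Theorem 4 treats fixed $p$ and fully observed curves. We do not claim that its rate is optimal, or that sample certificates can be computed in polynomial time.

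## Appendix A. Proofs

Section A.1 gives four lemmas. Sections A.2 and A.3 prove the identification and estimation theorems, and Section A.4 proves the remaining statements.

### A.1 Supporting results

**Lemma 1** *Let $\Sigma$ be a covariance operator. Suppose $T'-I$ is Hilbert–Schmidt and every principal submatrix of $T'$ is invertible. There is a unique model with covariance $\Sigma$ and $T=T'\Delta$, where $\Delta$ is block diagonal and invertible. Its causal effects are $T'_{jS}(T'_{SS})^{-1}$. It is transversal if and only if, for all $j\in V$ and $f,z\in H$,*

$$z_j=0\ \text{ and }\ (\Sigma f)_j=(T'z)_j\quad\Longrightarrow\quad (T'^*f)_j=0. \tag{5}$$

**Proof of Lemma 1:** The principal submatrices of $T'^{-1}$ are invertible. The operator $A=\Delta^{-1}T'^{-1}$ has identity diagonal blocks exactly when $\Delta$ is the block diagonal of $T'^{-1}$. Then $\Lambda=A\Sigma A^*$ is forced, and Assumption 1 holds.

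Neither the stated effects nor (5) change when $T'$ is replaced by $T'\Delta$, so we may take $T'=T$. The map $(f,z)\mapsto(g,y)=(T^*f,\Sigma f-Tz)$ is a bijection of $H\times H$, with $z=\Lambda g-Ay$. The premise of (5) becomes $y_j=0$ and $(\Lambda g+By)_j=0$. Since $B_{jj}=0$, the restriction $y_j=0$ is immaterial, and (5) is Assumption 2. □

The next lemma plays the part that the Darmois–Skitovich theorem plays for non-Gaussian variables. Note that $\langle f,X\rangle=\langle T^*f,\epsilon\rangle$.

**Lemma 2** *Suppose Assumptions 1 and 2 hold. If $\langle f,X\rangle$ is uncorrelated with a causal residual of $i$, then $(T^*f)_i=0$. Consequently, if $D$ is bounded and $X_j-DX_S$ is uncorrelated with a causal residual of each $i\in S$, then $D=C_{jS}$.*

**Proof of Lemma 2:** Let the residual be $\eta_{i|P}$. Put $g=T^*f$, $z=T_{PP}^{-1}(\Sigma f)_P\in H_P$ and $y=\Sigma f-Tz$. Then $Ay=\Lambda g-z$ and $z_i=0$. By (2),

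$$E[\eta_{i|P}\langle f,X\rangle]=(\Sigma f)_i-C_{iP}(\Sigma f)_P=y_i=(\Lambda g+By)_i. \tag{6}$$

Assumption 2 gives the first claim.

For the second, take $h\in H_j$. Let $f_j=h$, $f_S=-D^*h$, and let $f$ vanish elsewhere. Then $\langle f,X\rangle=\langle h,X_j-DX_S\rangle$, and

$$(T^*f)_S=T_{jS}^*h-T_{SS}^*D^*h=T_{SS}^*(C_{jS}-D)^*h. \tag{7}$$

This vanishes for every $h$, and $T_{SS}$ is invertible. □

Let $F=\mathrm{an}_S(j)$. Since $\partial F\subseteq S$, the rows of $A_{RR}$ indexed by $F$ vanish outside the columns $F$. Hence

$$\eta_{j|S}=(A_{FF}^{-1}\epsilon_F)_j. \tag{8}$$

In any model, therefore, $\eta_{j|S}$ depends on $S$ only through $\mathrm{an}_S(j)$. Two causal residuals are uncorrelated if their sets do not touch. Strong transversality gives a converse.

**Lemma 3** *Suppose the model is strongly transversal, $j\notin S$ and $i\notin P$. If $X_j-DX_S$ is uncorrelated with $\eta_{i|P}$ for some bounded $D$, then $\mathrm{an}_S(j)$ and $\mathrm{an}_P(i)$ do not touch. Moreover, for any bounded $D$, the expansion $X_j-DX_S=\sum_k\Theta_k^*\epsilon_k$ has $\Theta_k\neq0$ for all $k\in\mathrm{an}_S(j)$.*

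**Proof of Lemma 3:** We start with the second claim. Let $\Phi:H_j\to H$ have blocks $\Phi_j=I$, $\Phi_S=-D^*$, and zero elsewhere. Then $\Theta=T^*\Phi$, so $\Phi=\Theta-B^*\Theta$.

If $k\notin S\cup\{j\}$ and $\Theta_k=0$, then $(B^*\Theta)_k=0$. Definition 1(b) gives $\Theta_l=0$ for every child $l$ of $k$. So if $\Theta_k=0$ for some $k\in\mathrm{an}_S(j)$, following a path to $j$ gives $\Theta_j=0$. Then $I=-(B^*\Theta)_j$ is compact, which is impossible on $H_j$.

For the first claim, fix $h\in H_j$ and put $g=\Theta h$. With $R=V\setminus P$, define $x_P=0$ and $x_R=A_{RR}^{-1}(\Lambda g)_R$. Then

$$x_i=E[\eta_{i|P}\langle g,\epsilon\rangle]=0,\qquad x_l=(\Lambda g+Bx)_l\quad(l\in R).$$

By Definition 1(a), whenever $l\in R$ and $x_l=0$, we have $g_{\mathrm{sib}(l)}=0$ and $x_{\mathrm{pa}(l)}=0$. Working backwards from $i$ shows that $g$ vanishes on $\mathrm{sib}(\mathrm{an}_P(i))$. As $h$ is arbitrary, $\Theta$ vanishes there too. By the second claim, this set is disjoint from $\mathrm{an}_S(j)$. □

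**Lemma 4** *Let $\mathcal H$ and $\mathcal K$ be separable Hilbert spaces, with $\mathcal H$ infinite-dimensional. There is a random Hilbert–Schmidt operator $W:\mathcal K\to\mathcal H$ with the following property. For each Hilbert–Schmidt operator $\Gamma$ into $\mathcal H$, almost surely, $Wx\notin\mathrm{ran}(\Gamma)$ for all $x\ne0$ simultaneously.*

**Proof of Lemma 4:** Let $(e_a)$ be an orthonormal basis of $\mathcal H$. Let $z_1,z_2,\dots$ be independent $N(0,Q)$ elements of $\mathcal K$, with $Q$ injective and of trace class. Put

$$Wx=\sum_a a^{-1}\langle z_a,x\rangle e_a.$$

Then $E\|W\|_{\mathrm{HS}}^2<\infty$. Define $J$ by $Je_a=a^{-1}e_a$, so that $W^*h=\sum_a\langle Jh,e_a\rangle z_a$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Gamma$. They are square summable, so $Ns_{N+1}^2\to0$. Choose an $N$-dimensional subspace of $\mathrm{span}(e_1,\dots,e_{2N})$ orthogonal to the first $N$ eigenvectors of $\Gamma\Gamma^*$. Every $h$ in this subspace satisfies

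$$\|\Gamma^*h\|\le s_{N+1}\|h\|\le 2Ns_{N+1}\|Jh\|.$$

Choose a basis $h_1,\dots,h_N$ of the subspace such that the $Jh_l$ are orthonormal. Then the $W^*h_l$ are independent $N(0,Q)$ elements. Hence $Q_N=N^{-1}\sum_lW^*h_l\otimes W^*h_l$ satisfies $E\|Q_N-Q\|^2_{\mathrm{HS}}=O(1/N)$, and $Q_N\to Q$ almost surely along $N=2^m$.

On this event, suppose $Wx=\Gamma y$. Then

$$\langle x,Q_Nx\rangle=\frac1N\sum_{l}\langle y,\Gamma^*h_l\rangle^2=\frac1N\sup_{\sum c_l^2=1}\Big\langle y,\Gamma^*\sum_lc_lh_l\Big\rangle^2\le4Ns_{N+1}^2\|y\|^2\to0 .$$

So $\langle x,Qx\rangle=0$, and $x=0$. □

### A.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2:** Proceed along a topological order of the fit. If $P_i=\emptyset$, then $r_i=\eta_{i|\emptyset}$. If $r_k$ is a causal residual for every $k\in P_i$, Lemma 2 gives $D_i=C_{iP_i}$, so $r_i$ is a causal residual too. A last application of Lemma 2 gives $D=C_{jS}$. Being a certificate depends only on $\Sigma$, so the same $D$ is the effect in every transversal model with this covariance. □

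**Proof of Proposition 1:** Each $F_j^0$ has empty boundary, so $F_j^1\subseteq F_j^0$. Shrinking a family can only enlarge its collection of closed sets. Hence the sequence (4) decreases to a fixed point $(F_j)$.

The smallest closed set containing $j$ is reached from $Z=\{j\}$ by repeatedly adjoining a node of $\partial Z$ that violates closedness. Each of its nodes therefore has a directed path to $j$ inside it. This gives $F_j=\mathrm{an}_{\partial F_j}(j)$. For $i\in\partial F_j$, the sets $F_i$ and $F_j$ do not touch, so the corresponding residuals are uncorrelated by (8).

For acyclicity, we show by induction that $F_j^t$ contains the strongly connected component of $j$. This is clear for $t=0$. If it failed at $t+1$, some node $i$ of that component would lie in $\partial F_j^{t+1}$. But $F_i^t$ contains $j$, which contradicts closedness. Thus every $i\in\partial F_j$ is an ancestor of $j$ in a different component, and the sets $\partial F_j$ define a DAG.

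Number the nodes in a topological order of this DAG. Then $\partial F_1=\emptyset$, so $F_1^0=F_1$. If $F_i^t=F_i$ for all $i<j$, then $F_j$ is closed for $(F_i^t)$, so $F_j^{t+1}=F_j$. Hence $p-1$ steps suffice. □

**Proof of Theorem 3(i):** Take any recursive fit, and put $E_j=\mathrm{an}_{P_j}(j)$. By Theorem 2, its residuals are causal. By (8) and Lemma 3, $r_i$ and $r_j$ are correlated exactly when $E_i$ and $E_j$ touch.

We show that $F_j\subseteq E_j$, by induction along the order of the fit. For $i\in\partial E_j\subseteq P_j$, the set $F_i\subseteq E_i$ does not touch $E_j$. So $E_j$ is closed for $(F_i)$, and contains $F_j$. This proves the first assertion.

Suppose $E_j\ne F_j$. A path to $j$ within $E_j$, starting outside $F_j$, passes through some $i\in\partial F_j\cap E_j$. Then $E_i$ and $E_j$ touch, whereas $F_i$ and $F_j$ do not, so the fit has an additional correlated pair. If there is no such pair, then $E_j=F_j$ for all $j$, and the residuals agree by (8). □

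**Proof of Theorem 3(ii):** Equation (8) shows that (c) implies (b), with $D=C_{jS}$. Theorem 2 shows that (b) implies (a). It remains to construct competing models when (c) fails. In that case there are $s\in S$ and $k_0\in\mathrm{an}_S(j)\cap\mathrm{sib}(F_s)$. Note that $k_0\ne s$.

*Step 1: choice of a perturbation.* For each $k$, put

$$I_k=\{i\ne k:\ k\in\mathrm{sib}(F_i)\}.$$

Consider Hilbert–Schmidt operators $W$ on $H$ with $W_{ki}=0$ unless $i\in I_k$. Write $\eta_{j|S}=\Theta^*\epsilon$. Then $\Theta_S=0$ by (2), and $\Theta_{k_0}\ne0$ by Lemma 3. We claim that $W$ can be chosen so that $\Theta^*W_{VS}\ne0$ and, for all $k\in V$ and $z\in H$,

$$(Wz)_k\in\mathrm{ran}(\Lambda_{kV})+\mathrm{ran}(B_{kV})\quad\Longrightarrow\quad z_{I_k}=0. \tag{9}$$

First take $W^0$ with a single nonzero block, at $(k_0,s)$, such that $\Theta_{k_0}^*W^0_{k_0s}\neq0$. For each $k$ with $I_k\neq\emptyset$, take a row $W^1_{kI_k}$ with the property in Lemma 4 for $\Gamma=[\Lambda_{kV},B_{kV},W^0_{kV}]$. Then $W=W^0+\tau W^1$ satisfies (9) for every $\tau\ne0$. It satisfies $\Theta^*W_{VS}\neq0$ when $\tau$ is small.

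For small $t\ne0$, all principal submatrices of $T'=T(I+tW)$ are invertible. Lemma 1 turns $T'$ into a model with covariance $\Sigma$, and hence with the same Gaussian law.

*Step 2: this model is transversal.* We verify (5) at a node $l$. Suppose $z_l=0$ and $(\Sigma f)_l=(T'z)_l$. Put

$$g=T^*f,\qquad w=\Sigma f-T'z,\qquad Z=\{k:\ w_k=0\text{ and }z_k=0\}.$$

Then $l\in Z$ and $Aw=\Lambda g-z-tWz$. For $k\in Z$, row $k$ of this identity reads

$$t(Wz)_k=(\Lambda g+Bw)_k.$$

By (9), $z_{I_k}=0$, so both sides vanish. Definition 1(a) now gives

$$z_{I_k}=0,\qquad w_{\mathrm{pa}(k)}=0,\qquad g_{\mathrm{sib}(k)}=0\qquad\text{for all }k\in Z. \tag{10}$$

It follows that $Z$ is closed for $(F_i)$. Indeed, suppose $i\in\partial Z$ and $F_i$ touches $Z$. Then $w_i=0$, because $i$ is a parent of a node of $Z$. Also $i\in I_k$ for some $k\in Z$, so $z_i=0$. Thus $i\in Z$, a contradiction.

Therefore $F_l\subseteq Z$, and $g$ vanishes on $\mathrm{sib}(F_l)$ by (10). Column $l$ of $I+tW$ is supported on $\mathrm{sib}(F_l)$. Hence $(T'^*f)_l=\{(I+tW)^*g\}_l=0$, as required.

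*Step 3: the effect changes.* By (2), $\Theta^*=T_{jV}-C_{jS}T_{SV}$. Since $\Theta_S=0$, the effect $C'_{jS}(t)$ in the new model satisfies

$$C'_{jS}(t)-C_{jS}=(T'_{jS}-C_{jS}T'_{SS})(T'_{SS})^{-1}=t\,\Theta^*W_{VS}\,(T'_{SS})^{-1}.$$

This is continuous in $t$, and vanishes only at $t=0$. It therefore takes a continuum of values, and (a) fails. □

**Proof of Corollary 2:** The equations (1) form a recursive fit with $E_j=\{j\}$. The proof of Theorem 3(i) gives $F_j=\{j\}$, so the canonical residuals are $(I-B)X$. Assumption 2 makes $\Lambda$, and hence $\Sigma$, injective. The residuals therefore determine $B$, and then $\Lambda$. □

### A.3 Proof of Theorem 4

Suppose $g^m,y^m$ lie in the unit ball and $(\Lambda g^m+By^m)_j\to0$. Every weak limit point $(g,y)$ satisfies $(\Lambda g+By)_j=0$. By Assumption 2, $g_j^m\to0$ weakly. Since $\Lambda_{jj}^{1/2}$ and $B_{jV}^*$ are compact, it follows that $\psi(\delta)\to0$.

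The variable $\|X\otimes X\|_{\mathrm{HS}}=\|X\|^2$ has an exponential moment. Bernstein's inequality in Hilbert space (Bosq, 2000, Theorem 2.5) and the Borel–Cantelli lemma give $\|\hat\Sigma-\Sigma\|=o(\rho_n)$ almost surely. Take $n$ so large that $(1+L)^2\|\hat\Sigma-\Sigma\|\le\rho_n$. The constants $c_1,c_2$ below depend only on the model and $L$.

*Part (i).* Consider any one equation of a sample certificate, and write its residual as $X_j-\hat DX_S$. Suppose its instruments satisfy

$$\|(\hat D_i-C_{iP_i})\Sigma_{P_iP_i}^{1/2}\|\le\delta\qquad\text{for all }i\in S.$$

For a unit vector $h\in H_j$, define $f$ as in (7), with $\hat D$ in place of $D$. The population covariance of $\langle f,X\rangle$ with each instrument has norm at most $2\rho_n$. By the Cauchy–Schwarz inequality, its covariance with $\eta_{i|P_i}$ has norm at most $c_1(\rho_n+\delta)$. After enlarging $c_1$, the vectors $g$ and $y$ in (6) have norm at most $c_1$. Hence

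$$\|\Lambda_{ii}^{1/2}g_i\|+\|B_{iV}^*g_i\|\le c_1\psi(\rho_n+\delta),\qquad i\in S.$$

With $R=V\setminus S$, eliminating $X_R$ from (1) gives $T_{SS}^{-1}X_S=\epsilon_S+B_{SR}A_{RR}^{-1}\epsilon_R$. By (7),

$$\langle h,(C_{jS}-\hat D)X_S\rangle=\langle g_S,\ \epsilon_S+B_{SR}A_{RR}^{-1}\epsilon_R\rangle .$$

The standard deviation of the left side is $\|\Sigma_{SS}^{1/2}(C_{jS}-\hat D)^*h\|$. That of the right side is at most $c_2\sum_{i\in S}(\|\Lambda_{ii}^{1/2}g_i\|+\|B_{iV}^*g_i\|)$. Taking the supremum over $h$ gives

$$\|(\hat D-C_{jS})\Sigma_{SS}^{1/2}\|\le c\,\psi(\rho_n+\delta).$$

Nodes without parents have error zero. Induction along the DAG, followed by one step for the final equation, gives the bound $\delta_{n,d}$. Its convergence and rate follow from the recursion.

*Part (ii).* A certificate with norms at most $L$ is a sample certificate, by our choice of $n$.

Conversely, suppose sample certificates exist for infinitely many $n$, and pass to a subsequence with a common DAG. By the proof of (i), each operator converges to the corresponding causal effect on the range of the relevant $\Sigma_{PP}^{1/2}$. These ranges are dense, so the effects have norm at most $L$. The same bounds show that the population covariances of the residuals converge. The constrained ones have norm at most $2\rho_n$, so their limits vanish. The causal effects thus form a certificate. □

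### A.4 Proofs of the remaining results

**Proof of Theorem 1(i):** Eliminating the hidden functions replaces $A$ by its Schur complement $T_{OO}^{-1}$. So the marginal model is the one that Lemma 1 assigns to $T_{OO}$ and $\Sigma_{OO}$, and it has the same effects. Restricting (5) to $f,z\in H_O$ shows that transversality is preserved.

For strong transversality, it suffices to hide a single node $u$. Up to an invertible block diagonal factor on the left, the marginal equations are $\tilde AX_O=\tilde\epsilon$, where

$$\tilde A=A_{OO}-B_{Ou}B_{uO},\qquad \tilde\epsilon=\epsilon_O+B_{Ou}\epsilon_u.$$

This factor only changes each $g_k$ in Definition 1 by an invertible map. Let $\tilde\Lambda$ be the covariance of $\tilde\epsilon$. Extend $g,y\in H_O$ by

$$g_u=B_{Ou}^*g_O,\qquad y_u=(\Lambda g)_u+B_{uO}y_O.$$

By Definition 1(b), $g_u=0$ implies $g_{\mathrm{ch}(u)}=0$.

For property (a), we may assume $y_j=0$. The premise is then $(\tilde\Lambda g_O-\tilde Ay_O)_j=0$, which expands to $(\Lambda g+By)_j=0$. So $g$ vanishes on $\mathrm{sib}(j)$, and $y$ vanishes on $\mathrm{pa}(j)$. If $u\in\mathrm{pa}(j)$, then $(\Lambda g+By)_u=y_u=0$, so $g$ also vanishes on $\mathrm{sib}(u)$ and $y$ on $\mathrm{pa}(u)$. If $u\in\mathrm{pa}(j)\cup\mathrm{sib}(j)$, then $g_u=0$, so $g$ vanishes on $\mathrm{ch}(u)$. These sets include all siblings and parents of $j$ in the marginal model.

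For property (b), we may assume $g_j=0$. The premise is $(\tilde A^*g_O)_j=0$, which expands to $(B^*g)_j=0$. So $g$ vanishes on $\mathrm{ch}(j)$, and also on $\mathrm{ch}(u)$ if $u\in\mathrm{ch}(j)$. These sets include all children of $j$ in the marginal model. □

**Proof of Theorem 1(ii):** Here $\Lambda$ is block diagonal and injective. Property (a) at $j$ thus holds if $\Lambda_{jj}g_j+B_{j,\mathrm{pa}(j)}y=0$ forces $y=0$. Perturb an arbitrary row $B_{j,\mathrm{pa}(j)}$ by the random operator of Lemma 4. Taking $\Gamma=[\Lambda_{jj},B_{j,\mathrm{pa}(j)}]$ shows that the property then holds almost surely. For property (b), perturb $B_{\mathrm{ch}(j),j}^*$ in the same way, with $\Gamma=B_{\mathrm{ch}(j),j}^*$.

Next, let $(u_m)$ be an orthonormal basis of $H_{\mathrm{pa}(j)}$. Consider the set of $B$ for which the equation above has a solution $(g_j,y)$ in the unit ball with $|\langle y,u_m\rangle|\ge1/N$. This set is closed, by weak compactness of the ball. The failure set is the union of these sets over $m$ and $N$, so its complement is $G_\delta$. The same argument applies to (b). The intersection of the $2p$ resulting sets is $G_\delta$ and prevalent, hence dense.

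If $B=\Lambda^{1/2}\tilde B$, the equation in (a) is equivalent to $\Lambda_{jj}^{1/2}g_j+(\tilde By)_j=0$, and $B^*g=\tilde B^*(\Lambda^{1/2}g)$. Since $\Lambda^{1/2}$ is injective and Hilbert–Schmidt, the same proof applies. □

**Proof of Proposition 2:** We show that after $t$ rounds, $r_i$ is the causal residual (8) with $F=F_i^t$. This holds for $t=0$. Assume it for $t$, fix $j$, and put $Z=F_j^{t+1}$.

By (8) and Lemma 3, a node $i$ can be removed from $S_j$ exactly when $F_i^t$ touches $\mathrm{an}_{S_j}(j)$. As long as $S_j\supseteq\partial Z$, we have $\mathrm{an}_{S_j}(j)\subseteq Z$. Since $Z$ is closed, no node of $\partial Z$ is ever removed, and this inclusion persists.

When the removals stop, $\mathrm{an}_{S_j}(j)$ touches no $F_i^t$ with $i\in S_j$. Its boundary lies in $S_j$, so it is closed, and it therefore equals $Z$. By (8), $C_{jS_j}$ solves (3), and by Lemma 2 it is the only bounded solution. This completes the induction, and Proposition 1 identifies the output. Each node needs at most $p^2$ checks in each round. □

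**Proof of Proposition 3:** We have $(\Lambda g+By)_j=Kg_j+u$ with $u\in\mathcal U$. Suppose this has norm at most $\delta$, and $\|g\|\le1$. Put $G(t)=\int_t^1g_j$. Then $Kg_j(t)=\int_0^tG$ is 1-Lipschitz and vanishes at $0$.

Average $Kg_j+u$ over intervals of length $\tau$ on either side of each knot, and to the right of $0$. This shows that the jumps and the initial value of $u$ are $O(\tau+\delta\tau^{-1/2})$. Taking $\tau=\delta^{2/3}$ gives $\|u\|=O(\delta^{2/3})$, and hence $\|Kg_j\|=O(\delta^{2/3})$. Therefore

$$\|G\|^2=\langle g_j,Kg_j\rangle=O(\delta^{2/3}),\qquad \sup_tG(t)^2\le2\|G\|\,\|g_j\|=O(\delta^{1/3}).$$

The integrals of $g_j$ over the cells of the partition are differences of values of $G$. So the projection $\Pi g_j$ of $g_j$ onto $\mathcal U$ has norm $O(\delta^{1/6})$. Both terms in the definition of $\psi$ are $O(\|G\|+\|\Pi g_j\|)$. □

## References

D. Bosq. *Linear Processes in Function Spaces.* Springer, 2000.

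E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35:2313–2351, 2007.

B. Chen, J. Pearl, and E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. In *Proceedings of IJCAI*, 2016.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415, 1966.

P. A. Fillmore and J. P. Williams. On operator ranges. *Advances in Mathematics*, 7:254–281, 1971.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *The Annals of Statistics*, 40:1682–1713, 2012.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

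D. Janzing, P. O. Hoyer, and B. Schölkopf. Telling cause from effect based on high-dimensional observations. In *Proceedings of ICML*, 2010.

D. Janzing and B. Schölkopf. Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference*, 6(1), 2018.

K.-Y. Lee and L. Li. Functional structural equation model. *Journal of the Royal Statistical Society, Series B*, 84:600–629, 2022.

K.-Y. Lee, L. Li, and B. Li. Functional directed acyclic graphs. *Journal of Machine Learning Research*, 25(78):1–48, 2024.

K. Li and R. Tan. Functional causal discovery via conditional covariance ordering. arXiv:2609.27256, 2026.

T. Li, E. Fan, T. Li, and H. Zhu. Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610, 2026.

S. Roy, R. K. W. Wong, and Y. Ni. Directed cyclic graph for causal discovery from multivariate functional data. arXiv:2310.20537, 2023.

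I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research*, 24, 2023.

T.-L. Yang, K.-Y. Lee, K. Zhang, and J. Suzuki. Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641, 2024.

F. Zhou, K. He, K. Wang, Y. Xu, and Y. Ni. Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics*, 79, 2023.
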